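\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sgn}{sgn}

\title{Content and Style Identification by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changing the style of a sample while keeping its content presupposes that the two can be recovered from data. \citet{yan2023} proved that sparsity penalties recover both, even when they are statistically dependent, if style affects fewer observed coordinates than content and their influences are not nested. Their proof extracts a permutation from a determinant, uses it to match estimated with true components, and tracks the matching through both penalties. We give a shorter proof that needs no matching. It rests on one inequality, which says that linearly independent vectors cannot outnumber the coordinates that carry them. Content identification follows by extending a nonzero row of a Jacobian to a basis. Style identification follows by exchanging one row of a basis.
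\end{abstract}

\section{Introduction}

Counterfactual generation asks what a sample would look like if one attribute, such as the sentiment of a review, were different. A latent-variable model answers by editing a style variable and holding a content variable fixed. The answer can be trusted only if the learned variables correspond to the true ones, which the data distribution alone does not ensure~\citep{hyvarinen1999}.

\citet{yan2023} obtain this correspondence from the sparsity pattern of the generating function's Jacobian. Their Theorem~1 identifies the content by minimizing the influence of the estimated style. Their Theorem~2 identifies the style by also minimizing the overlap between the two influences. Both proofs pair each estimated component with a true component and compare the paired columns of the two Jacobians. The conclusions, however, concern only two blocks of variables, and the pairing turns out to be avoidable.

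In this paper, we count by observed coordinate instead. Both objectives depend only on \emph{how many} content and style components affect each observed coordinate, and these numbers are dimensions of vector spaces. Our contributions are as follows:
1)~We bound these numbers by one dimension count (Lemma~\ref{lem:count}).
2)~We deduce each theorem of \citet{yan2023} from a single choice of basis.
3)~We make explicit two conventions on which the original proofs rely, and show by example that the statements are false without them.

\section{Related work}

\paragraph{Identification from sparse Jacobians.}
The original argument follows \citet{lachapelle2022} and \citet{zheng2022}. A spanning condition transfers supports from the true Jacobian to the estimated one, and a nonzero term of the Leibniz formula supplies a permutation. This method remains in use; see, e.g., \citet{li2026}. Among later results, \citet{matthes2025} identify irreducible subspaces with non-nested supports, \citet{zheng2026a} identify intersections and differences of latent groups under a penalty on the whole Jacobian, and \citet{zheng2026b} resolve an orthogonal ambiguity when supports are distinct. Their hypotheses and objectives differ from those considered here. The only earlier proofs of the two theorems below that we know are those of \citet{yan2023}.

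\paragraph{Ranks and bases.}
\citet{brady2023} use ranks of Jacobian submatrices to identify blocks with disjoint influences. Our tools are basis extension and Steinitz exchange, and our content argument is in the spirit of minimum-weight bases of matroids~\citep{edmonds1971}. We keep three elementary steps from \citet{yan2023}: the support transfer, the comparison with the true model, and the inversion of a block-triangular Jacobian. All three are included in our proofs.

\section{The Content--Style Model}\label{sec:model}

\paragraph{Data-generating process.}
Content $\vc\in\R^{d_c}$ and style $\vs\in\R^{d_s}$ produce the observation $\vx\in\cX\subseteq\R^{d_x}$ by
\begin{equation}\label{eq:model}
  \vc\sim p(\vc),\qquad \vs\sim p(\vs\mid\vc),\qquad \vx=g(\vc,\vs).
\end{equation}
We write $\vz=(\vc,\vs)\in\cZ\subseteq\R^{d_z}$. The map $g:\cZ\to\cX$ is a diffeomorphism, that is, a smooth bijection with a smooth inverse. The latent distribution may also depend on a domain index, which plays no role below.

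\paragraph{Estimated models.}
A model is \emph{feasible} if it has the form~\eqref{eq:model}, with the same dimensions and a diffeomorphism $\hat g:\hat\cZ\to\cX$, and reproduces the distribution of $\vx$. In particular, the true model is feasible. For a feasible model, put
\[
  \hat\vz=(\hat\vc,\hat\vs)=h(\vz),\qquad h=\hat g^{-1}\circ g,\qquad
  \mM(\vz)=\mJ_h(\vz)^{-1}=\frac{\partial\vz}{\partial\hat\vz},
\]
where $\mJ$ denotes a Jacobian. Thus $\mM(\vz)$ is the invertible matrix with $\mJ_{\hat g}(\hat\vz)=\mJ_g(\vz)\mM(\vz)$.

\paragraph{Latent domains.}
\citet{yan2023} take a function whose derivative in one block vanishes to be a function of the other block alone. This presupposes \emph{connected slices}: two points of $\cZ$, or of $\hat\cZ$, that agree in one block can be joined in that domain by a piecewise smooth path along which the block stays fixed. We adopt the same convention. It holds for $\R^{d_z}$, for convex domains, and for products of connected open sets. It enters only in the last step of each proof, and Appendix~\ref{app:examples} shows that it cannot be dropped.

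\section{Identifiability by Counting Dimensions}

We treat the content first and the style second. Let $C=\{1,\dots,d_c\}$ and $S=\{d_c+1,\dots,d_z\}$. We write $\mM_{A,B}$ for the submatrix with rows $A$ and columns $B$, with a colon standing for all indices. The vectors in $\R^{d_z}$ that vanish outside $A$ form the subspace $\R^{d_z}_A$.

The \emph{support} of a matrix-valued function is the set of positions at which it is not identically zero. Let $\cG$ and $\hat\cG$ be the supports of $\mJ_g$ and $\mJ_{\hat g}$. Then $\cG_{i,:}=\{j:(i,j)\in\cG\}$ indexes the latent components that affect $x_i$, and $\cG_{:,j}=\{i:(i,j)\in\cG\}$ indexes the observed coordinates affected by $z_j$. We count the content and style components affecting $x_i$ in each model:
\[
  a_i=|\cG_{i,:}\cap C|,\qquad b_i=|\cG_{i,:}\cap S|,\qquad
  \hat a_i=|\hat\cG_{i,:}\cap C|,\qquad \hat b_i=|\hat\cG_{i,:}\cap S|.
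\]
The objectives of \citet{yan2023} are the style influence $F$ and the overlap $Q$. Grouping their terms by observed coordinate gives
\begin{equation}\label{eq:objectives}
  F(\hat g):=\sum_{j\in S}|\hat\cG_{:,j}|=\sum_{i}\hat b_i,
  \qquad
  Q(\hat g):=\sum_{k\in C,\,j\in S}|\hat\cG_{:,k}\cap\hat\cG_{:,j}|=\sum_{i}\hat a_i\hat b_i .
\end{equation}

\subsection{Basis Extension for Content Identification}

The following are Assumption~1 and Theorem~1 of \citet{yan2023}, in the present notation.

\begin{assumption}\label{as:content}\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
  \item The map $g$ is a diffeomorphism.
  \item For each $i$, there are $|\cG_{i,:}|$ points $\vz^{(\ell)}$ and a constant matrix $\mT$ with the same support as $\mM(\cdot)$ such that the rows $\mJ_g(\vz^{(\ell)})_{i,:}$ span $\R^{d_z}_{\cG_{i,:}}$ and every product $\mJ_g(\vz^{(\ell)})_{i,:}\,\mT$ lies in $\R^{d_z}_{\hat\cG_{i,:}}$.
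  \item $|\cG_{:,k}|>|\cG_{:,j}|$ for all $k\in C$ and $j\in S$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:content}
Suppose that a model minimizes $F$ among feasible models and that Assumption~\ref{as:content} holds. Then $\hat\vc=h_c(\vc)$ for an invertible function $h_c$.
\end{theorem}

One inequality drives both this theorem and the next.

\begin{lemma}[Dimension count]\label{lem:count}
Consider a feasible model satisfying Assumption~\ref{as:content}(ii), a point $\vz$, and $B\in\{C,S\}$. If the rows $\mM(\vz)_{j,B}$, $j\in K$, are linearly independent, then
\[
  |\cG_{i,:}\cap K|\le|\hat\cG_{i,:}\cap B|\qquad\text{for every } i .
\]
\end{lemma}

Both statements are proved in Appendix~\ref{app:content}.

\paragraph{Interpretation.}
Freeze $\hat\vc$ and let $\hat\vs$ vary. This traces a $d_s$-dimensional surface in $\cZ$. If some $d_s$ true components are local coordinates on the surface, Lemma~\ref{lem:count} says that their total influence is at most $F(\hat g)$. A content component that moved along the surface could be chosen as one of these coordinates, and then the estimator would cost more than the true model.

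\paragraph{Contrast with prior work.}
The original proof expands a determinant to find a permutation, derives a lower bound on $F$ from it, and then reworks the bound with one contaminated column treated separately. The separate treatment is needed because the offending entry of $\mM$ need not lie on any nonzero term of the determinant. A nonzero row, in contrast, always belongs to a basis. We therefore start from the offending row and obtain the strict inequality at once.

\subsection{Basis Exchange for Style Identification}

Next come Assumption~2 and Theorem~2 of \citet{yan2023}.

\begin{assumption}\label{as:style}
$|\cG_{:,k}\cap\cG_{:,j}|<\min\{|\cG_{:,k}|,|\cG_{:,j}|\}$ for all $k\in C$ and $j\in S$.
\end{assumption}

\begin{theorem}\label{thm:style}
In the setting of Theorem~\ref{thm:content}, suppose that the model also minimizes $Q$ among the minimizers of $F$, and that Assumption~\ref{as:style} holds. Then $\hat\vs=h_s(\vs)$ for an invertible function $h_s$.
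\end{theorem}

Appendix~\ref{app:style} contains the proof.

\paragraph{Interpretation.}
Once the content is identified, the estimator uses at least as many components of each block as the true model does, at every observed coordinate. A style component that moved with $\hat\vc$ could replace some content component in a basis. An observed coordinate affected by the former but not by the latter would then need an extra component of $\hat\vc$, which raises $Q$.

\paragraph{Discussion on the objective.}
\citet{yan2023} ask for the two objectives to be optimized together, and their proof uses that the estimator minimizes $F$. Our wording makes this priority explicit, and it covers any model that minimizes both objectives simultaneously. A side remark in their proof suggests that one may minimize $F+Q$ instead. That variant is false, as Appendix~\ref{app:examples} shows.

\paragraph{Contrast with prior work.}
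The original proof shows that its permutation respects the two blocks, identifies each estimated style support with a true one, and estimates the intersections pair by pair. None of these steps is needed here: by~\eqref{eq:objectives}, it suffices to compare the integers $\hat a_i\hat b_i$ and $a_ib_i$.

\section{Conclusion and limitations}

Both identification theorems of \citet{yan2023} follow from one dimension count, applied to an extended basis and to an exchanged basis. We have simplified the proofs and kept the hypotheses, so the limitations of the original results remain. In particular, Assumption~\ref{as:content}(ii) constrains the estimator as well as the true model, and the guarantees concern exact support counts rather than the $\ell_1$ surrogates used in training.

\appendix
\section{Appendix}

\subsection{Proof for Theorem~\ref{thm:content}}\label{app:content}

Throughout the proofs, $\mM=\mM(\vz)$ for an arbitrary point $\vz$.

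\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix $i$ and take $\mT$ from Assumption~\ref{as:content}(ii). By linearity, right multiplication by $\mT$ maps $\R^{d_z}_{\cG_{i,:}}$ into $\R^{d_z}_{\hat\cG_{i,:}}$. So for $j\in\cG_{i,:}$, the $j$-th row of $\mT$, and hence that of $\mM$, vanishes outside $\hat\cG_{i,:}$. The independent vectors $\mM_{j,B}$, $j\in\cG_{i,:}\cap K$, therefore lie in a space of dimension $|\hat\cG_{i,:}\cap B|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:content}]
Since $\mM$ is invertible, the rows of $\mM_{:,S}$ span $\R^{d_s}$. Suppose that one of these rows with index in $C$ is nonzero. Extend it to a basis of rows, with index set $K$. Then $K$ arises from $S$ by trading one or more style indices for equally many content indices. Lemma~\ref{lem:count} and Assumption~\ref{as:content}(iii) give
\[
  F(\hat g)=\sum_i\hat b_i\;\ge\;\sum_i|\cG_{i,:}\cap K|
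  =\sum_{k\in K}|\cG_{:,k}|\;>\;\sum_{j\in S}|\cG_{:,j}|=F(g),
\]
contradicting minimality.

Hence $\partial\vc/\partial\hat\vs=\mM_{C,S}=0$ everywhere. The inverse of a block-triangular matrix has the same zero block, so $\partial\hat\vc/\partial\vs=0$ too. As slices are connected, $\vc$ is a function of $\hat\vc$ and $\hat\vc$ is a function of $\vc$, and these functions are mutually inverse.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:style}}\label{app:style}

\begin{proof}
We have just shown that $\mM_{C,S}=0$, so $\mM_{C,C}$ and $\mM_{S,S}$ are invertible. Lemma~\ref{lem:count} with $K=B$ gives
\begin{equation}\label{eq:dominate}
  \hat a_i\ge a_i\quad\text{and}\quad\hat b_i\ge b_i\qquad\text{for every } i .
\end{equation}
In particular $F(g)\le F(\hat g)$. Thus the true model also minimizes $F$, and so $Q(\hat g)\le Q(g)$.

Suppose that $\mM_{j,C}\ne0$ for some $j\in S$. Expand this row in the basis $(\mM_{k,C})_{k\in C}$ and choose a $k$ with nonzero coefficient. The rows of $\mM_{:,C}$ indexed by $K=(C\setminus\{k\})\cup\{j\}$ again form a basis. By Assumption~\ref{as:style}, there is an $i\in\cG_{:,j}\setminus\cG_{:,k}$. For this $i$ we have $b_i\ge1$, and Lemma~\ref{lem:count} gives
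\[
  \hat a_i\ge|\cG_{i,:}\cap K|=a_i+1 .
\]
With~\eqref{eq:objectives} and~\eqref{eq:dominate}, this yields $Q(\hat g)>Q(g)$, a contradiction.

Hence $\mM$ and its inverse are block diagonal everywhere. As slices are connected, each of $\vs$ and $\hat\vs$ is a function of the other.
\end{proof}

\subsection{Why the Two Conventions Are Needed}\label{app:examples}

These examples concern only how the statements must be read. The proofs above do not use them. In both, the true and estimated latent variables are standard Gaussian.

\paragraph{Disconnected slices.}
The gap between vanishing derivatives and global identification is known; see \citet[Appendix~A.4]{lachapelle2023}. To see it here, let $\cZ=\hat\cZ=\R\times(\R\setminus\{0\})$ and
\[
  g(c,s)=(c,c,s),\qquad \hat g(\hat c,\hat s)=g(\hat c\sgn\hat s,\hat s).
\]
The two models give the same distribution of $\vx$, and $\mM=\operatorname{diag}(\sgn s,1)$. Assumptions~\ref{as:content} and~\ref{as:style} hold with $\mT$ the identity. The values $F(\hat g)=1$ and $Q(\hat g)=0$ are the smallest possible. Yet $\hat c=c\sgn s$ is not a function of $c$.

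\paragraph{Minimizing the sum of the objectives.}
On $\cZ=\R^3$, let
\[
  g(c_1,c_2,s)=(s,\;c_1s,\;c_1s,\;c_1,\;c_1,\;c_2,\;c_2,\;c_2,\;c_2).
\]
The supports of $c_1$, $c_2$ and $s$ are $\{2,3,4,5\}$, $\{6,7,8,9\}$ and $\{1,2,3\}$, so $F(g)+Q(g)=3+2=5$. The swapped model $\hat\vc=(c_1,s)$, $\hat s=c_2$ is feasible and has $F+Q=4+0=4$. Its matrix $\mM$ is constant, and Assumptions~\ref{as:content} and~\ref{as:style} hold with $\mT=\mM$.

No feasible model has a smaller sum. To check this, take one with $F\le3$ and let a prime denote $\partial/\partial\hat s$. Then $c_2'\equiv0$. If $(c_1s)'=sc_1'+c_1s'$ vanished identically, then $c_1'=0$ where $c_1=0\ne s$, and $s'=0$ where $s=0\ne c_1$. By continuity, the last column of $\mM$ would vanish at the origin, which is impossible. So $\hat s$ affects $x_2$ and $x_3$, and $F\le3$ forces $c_1'\equiv0$. Then $s'$ never vanishes, and $F=3$. At a point with $c_1=0$ and $s=1$, the gradient of $x_2=x_3$ is nonzero while $x_2'=0$. Both coordinates are therefore affected by $\hat\vc$ as well, so $Q\ge2$ and $F+Q\ge5$.

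The swapped model is thus a global minimizer of $F+Q$, and it identifies neither the content nor the style.

\end{document}
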